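# Asymptotically Tight Lower Bounds for Exact Monotone Reductions from Robust MDPs to Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Polytopic robust Markov decision processes (RMDPs) with long-run average reward can be solved through turn-based stochastic games. The reduction of Chatterjee, Goharshady, Karrabi, Novotný and Žikelić turns an RMDP with $n$ states, $m$ actions and treewidth $t$ into a game with $n(m+1)$ states and treewidth at most $(t+1)(m+1)-1$. We ask how far these bounds can be improved. We consider *monotone* reductions, in which the transitions of the game do not depend on the rewards of the RMDP, and the rewards of the game are nondecreasing affine functions of them. The game may have any finite number of actions.

First, for $2\le m\le 2^{o(n)}$ we construct RMDPs for which every monotone reduction that preserves the threshold problem needs $(1-o(1))\,n(m-1)$ states. Second, for $m\ge3$ we construct RMDPs for which every such reduction needs treewidth at least $t(m-2)+1$, provided it pays the rewards of each RMDP state at a single game state. Both known bounds therefore have the optimal leading constant as the parameters grow. We also show that the assumptions are needed. In particular, if any positive error is allowed, then $n+n^2$ states and treewidth $t+O(1)$ suffice for rewards in $[-1,1]$, at the price of very many actions.

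## 1 Introduction

**Robust Markov decision processes.** An RMDP replaces each transition distribution of an MDP by a set of distributions, from which an adversarial environment chooses [Nilim and El Ghaoui, 2005; Iyengar, 2005]. The agent seeks the best worst-case expected payoff. We study the long-run average payoff and assume that the sets are polytopes.

**Reduction to stochastic games.** Chatterjee et al. [2024] proved that such an RMDP is equivalent to a finite turn-based stochastic game (TBSG). Their game keeps the $n$ states of the RMDP and adds an environment state for each state-action pair, at which a vertex of the polytope is chosen. The number of actions $m$ thus multiplies both the number of states and the bound on the treewidth. This is why their result for bounded treewidth assumes that $m$ is constant.

**Prior work and challenges.** Latha et al. [2026] extended the construction to partial observation and risk measures, again with one state per state-action pair. Other works avoid building the game, mainly because polytopes can have many vertices [Meggendorfer et al., 2025; Asadi et al., 2026]. That cost concerns the actions of the game. We know of no lower bound on its states or its treewidth. Proving one meets three obstacles:

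- *Unbounded action sets.* One state can carry any number of real parameters, so counting parameters or linear pieces gives nothing.
- *Free transient behaviour.* Finite prefixes do not affect a long-run average. A game need not simulate the RMDP step by step, and it may have many recurrent classes.
- *No robust argument exists.* We show that games with few states approximate every polytopic RMDP arbitrarily well. A proof must therefore use exactness.

**Our contributions.** We consider *monotone* reductions: the arena is independent of the RMDP rewards, and every game reward is a nondecreasing affine function of them. A reduction is *exact* if it preserves whether the value is nonnegative. It is *local* if the rewards of each RMDP state are paid at a single game state. The reduction of Chatterjee et al. has all three properties. Our results are as follows.

1. *States.* For $2\le m\le2^{o(n)}$, exact monotone reductions need $(1-o(1))\,n(m-1)$ states in the worst case, even for unichain RMDPs (Theorem 2 and Corollary 1).
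2. *Treewidth.* For $m\ge3$, exact monotone local reductions need treewidth $t(m-2)+1$ in the worst case (Theorem 3).
3. *Necessity of the assumptions.* Without monotonicity two states suffice, and without locality treewidth one suffices (Proposition 1). With error $\varepsilon>0$ on bounded rewards, the dependence on $m$ disappears from both parameters (Theorem 4). These constructions use very many actions.

These results concern representation, not running time. Indeed, a recent preprint gives a quasi-polynomial algorithm for the threshold problem of all long-run average TBSGs [OpenAI, 2026].

**Related work.** Rubinov and Singer [2001] and Akian, Gaubert and Hochart [2016] represent monotone, additively homogeneous maps by max-min formulas, and the latter approximate them on finite nets. Turning such a formula directly into a TBSG costs one state per net point. Theorem 4 starts from their formula and shares the states among net points. Hertrich and Loho [2024] bound the size of monotone maxout networks through extension complexity. That method charges for the linear pieces of each unit, which are free in our setting.

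Our proofs borrow three ideas. Playing a winning input against a losing one follows Karchmer and Wigderson [1990]. Lemma 3(a) is the dimension count for parallel redrawings [Whiteley, 1996]. The last step of Theorem 3 is a haven argument [Seymour and Thomas, 1993].

## 2 Preliminaries and Models

We write $\Delta(X)$ for the distributions on a finite set $X$. Logarithms are binary.

**Robust MDPs.** Since rewards will vary, we keep them separate. A *polytopic RMDP* is a tuple $\mathcal M=(S,A,\mathcal P,s_0)$ with a polytope $\mathcal P_{s,a}\subseteq\Delta(S)$ for each state-action pair. Given $r\in\mathbb R^{S\times A}$, in state $s$ the agent picks $a$ and receives $r(s,a)$. The environment then picks the next-state distribution from $\mathcal P_{s,a}$. We write $\mathrm{Val}(\mathcal M,r)$ for the sup-inf expected long-run average reward from $s_0$. Both sides have optimal pure positional policies, with the environment using vertices [Chatterjee et al., 2024].

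**Stochastic games.** A TBSG has a finite state set $W$, divided between Max and Min, and an initial state $w_0$. Each state $w$ has a finite set of actions. Action $b$ has a distribution $\delta(w,b)\in\Delta(W)$ and a reward $\ell(w,b)$. From now on, *policy* means pure positional policy.

The *graph* of an RMDP or a TBSG joins two states if one can follow the other with positive probability. Treewidth refers to this undirected graph.

**Problem statement.** A *reduction* of $\mathcal M$ is a TBSG $\mathcal G$ whose rewards $\ell(w,b)$ are affine functions of $r$, and whose other components do not depend on $r$. It is

- *monotone* if all coefficients of $r$ are nonnegative, with arbitrary constant terms;
- *exact* if $\mathrm{Val}(\mathcal G,r)\ge0\iff\mathrm{Val}(\mathcal M,r)\ge0$ for all $r\in[-1,1]^{S\times A}$;
- *$\varepsilon$-accurate* if the two values differ by at most $\varepsilon$ for all $r\in[-1,1]^{S\times A}$;
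- *local* if there is a map $\rho:S\to W$ such that only rewards at $\rho(s)$ depend on $r(s,\cdot)$.

The game may depend on $\mathcal M$ in any way, and no correspondence between policies or plays is required. Some independence from $r$ is unavoidable, since otherwise one could solve the RMDP and output a one-state game.

## 3 Lower Bounds for Exact Monotone Reductions

We first recall certificates for TBSGs. We then show how certificates of the two players constrain each other, and use this to prove both lower bounds.

### 3.1 Background on Turn-based Stochastic Games

An *upper certificate* is a Min policy $\tau$ together with $g,h\in\mathbb R^W$ such that $g(w_0)\le0$ and
$$g(w)\ge\delta(w,b)\cdot g,\qquad g(w)+h(w)\ge\ell(w,b)+\delta(w,b)\cdot h$$
for all actions of Max and all actions chosen by $\tau$. A *lower certificate* is defined symmetrically, with a Max policy $\sigma$ and all three inequalities reversed.

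**Theorem 1** (Classical; Liggett and Lippman, 1969; Puterman, 1994, Chapter 9). *In a long-run average TBSG, both players have optimal pure positional policies. A Min policy that keeps the payoff at most $0$ extends to an upper certificate. A Max policy that keeps it at least $0$ extends to a lower certificate.*

The last two statements are the linear programming characterization of the gain of a multichain MDP.

### 3.2 Line RMDPs

Both hard families have the same shape. A *line RMDP* has decision states $s_1,\dots,s_N$, of which $s_1$ is initial, and a set $X$ of *leaves*. At each $s_j$ with $j<N$, one action moves to $s_{j+1}$. The remaining pairs at decision states form a set $I$ of size
$$q=N(m-1)+1.$$
Pair $i\in I$ has a polytope $\mathcal P_i\subseteq\Delta(X)$. All actions at leaves return to $s_1$, so the RMDP is unichain.

We only use rewards of the following form. Pair $i$ pays $r_i$, every action at leaf $u$ pays $x_u$, and moving along the line pays $0$. If the first pair of $I$ that the agent uses is $i$, at state $s_j$, its worst-case payoff is $(r_i+\min_{p\in\mathcal P_i}p\cdot x)/(j+1)$. Hence the value has the sign of
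$$F(r,x)=\max_{i\in I}\Big(r_i+\min_{p\in\mathcal P_i}p\cdot x\Big).$$

Fix an exact monotone reduction $\mathcal G$. An action *reads* a variable $r_i$ or $x_u$ if that variable has a positive coefficient in its reward.

A *flat set* is a nonempty relatively open subset of an affine subspace that lies in $[-1,1]^{I\cup X}$ and on which $F=0$. A *lower patch* is a flat set with a lower certificate at each point, where $\sigma$ is fixed and $(g,h)$ is an affine function of the point. An *upper patch* is defined likewise, with one more condition: at each point, lowering all the $r_i$ by some $\eta>0$ makes every payoff against $\tau$ negative. Nonempty relatively open subsets of patches are patches.

**Lemma 1** (Proof in Appendix A). *Every flat set has a relatively open subset that is a lower patch. If all $r_i>-1$ on it, it also has one that is an upper patch.*

**Lemma 2** (Proof in Appendix A). *Let $z$ lie in a lower patch with policy $\sigma$, let $y$ lie in an upper patch with policy $\tau$, and suppose $z\le y$. Let $P$ be the Markov chain of $(\sigma,\tau)$, and let $\mathcal R$ be the set of its recurrent states reachable from $w_0$.*

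1. *No action played in $\mathcal R$ reads a variable in which $z$ and $y$ differ.*
2. *Some action played in $\mathcal R$ reads some $r_i$.*
3. *On each recurrent class $R\subseteq\mathcal R$, both certificates have constant $g$ and satisfy*
$$g+h=\ell+Ph.\tag{1}$$
*For $w,w'\in R$, the numbers $g(w)$ and $h(w')-h(w)$ are fixed linear functions of the rewards on $R$. In particular, they are the same for the two certificates.*

### 3.3 Number of States

**Intuition.** We tag each pair $i$ with a direction $p_i\in\mathbb R^d$ and choose rewards at which all pairs are tied. A single upper certificate must then be tight against the lower certificates of all pairs. Its gradients place the states of the game at points of $\mathbb R^d$. We show that most pairs either have a state of their own or have their tag appear as the direction between two of these points. Few points cannot determine many generic directions.

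The game could avoid this by using its state to remember the environment's best vertex. We prevent that by taking cubes with far more vertices than the game has states.

**Formal definition.** There are $2D$ groups of $d$ leaves, indexed by a *block* $l\in\{1,\dots,D\}$ and a side $b\in\{0,1\}$. Let $x_{l,b}\in\mathbb R^d$ be the rewards of group $(l,b)$. Fix distinct probability vectors $p_i\in\mathbb R^d$. The polytope $\mathcal P_i$ has one vertex for each *pattern* $\beta\in\{0,1\}^D$. This vertex picks a uniform block $l$ and then a leaf of group $(l,\beta_l)$ according to $p_i$. Thus
$$F(r,x)=\max_{i\in I}\Big(r_i+\frac1D\sum_{l=1}^D\min(p_i\cdot x_{l,0},\;p_i\cdot x_{l,1})\Big).$$

For $\kappa\ge1$, call the tags *$\kappa$-sparse* if, for every set of $v$ points in $\mathbb R^d$, at most $\kappa v$ tags are parallel to a difference of two distinct points of the set.

**Lemma 3** (Proof in Appendix A). *(a) For $d\ge2$, there are $q$ rational tags that are $\frac d{d-1}$-sparse. (b) For even $d$, the tags proportional to $(1,i,\dots,i^{d-1})$, $i=1,\dots,q$, are $q^{2/d}$-sparse.*

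**Theorem 2** (States). *Let $m\ge2$, $d\ge2$, $D\ge1$ and $n>2Dd$. Consider the RMDP above with $n$ states, $m$ actions and $\kappa$-sparse tags. Every exact monotone reduction of it has at least*
$$\frac1\kappa\Big(1-\frac{\log(nm)}D\Big)(n-2Dd)(m-1)$$
*states.*

*Proof sketch, full proof in Appendix B.* We build an upper patch for each pattern and a lower patch for each pair. For each pair $i$ and each pattern, some recurrent state reads $r_i$. In a game with $k$ states, this state determines on average at most $\log k$ bits of the pattern. In a block whose bit it does not determine, the relevant gradients must be parallel to $p_i$. Sparsity then bounds the number of pairs. ∎

### 3.4 Treewidth

**Formal definition.** Take a line RMDP with $N=t$ decision states. For every two distinct $i,j\in I$, create three *shared leaves*. Let $X_i$ be the set of shared leaves that involve $i$. For each $u\in X_i$, create a *private leaf* $(i,u)$. The polytope $\mathcal P_i$ has one vertex for each $u\in X_i$, which moves to $u$ and to $(i,u)$ with probability $1/2$ each.

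Bags consisting of all decision states and one leaf show that the treewidth is at most $t$. The size of the RMDP is polynomial in $t$ and $m$.

**Theorem 3** (Treewidth). *Let $t\ge1$ and $m\ge3$. Every exact monotone local reduction of this RMDP has treewidth at least $t(m-2)+1$.*

*Proof sketch, full proof in Appendix C.* For each $i$ we find a state whose potential $h$ follows the worst-case value of $\mathcal P_i$. If a separator cuts this state off from the place where a shared leaf of $i$ is read, the potentials on the separator must carry that dependence. Different pairs give linearly independent dependences. A small separator therefore leaves some pair connected to most of its shared leaves, and this rules out a narrow tree decomposition. ∎

### 3.5 Discussion and Implications

**Optimality of the known reduction.** Put $\alpha=\log(nm)/n$ and suppose $\alpha\to0$. In Theorem 2 take $d=\lceil\alpha^{-1/3}\rceil$, $D=\lceil\alpha^{2/3}n\rceil$ and the tags of Lemma 3(a). Each of $1/d$, $\log(nm)/D$ and $2Dd/n$ is then $O(\alpha^{1/3})$.

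**Corollary 1.** *For $2\le m\le2^{o(n)}$, the worst-case number of states needed by an exact monotone reduction lies between $(1-o(1))\,n(m-1)$ and $n(m+1)$. For $t\ge1$ and $m\ge3$, the worst-case treewidth needed by an exact monotone local reduction lies between $t(m-2)+1$ and $(t+1)(m+1)-1$.*

The upper bounds are those of Chatterjee et al. In each case the ratio of the two bounds tends to $1$ as both parameters grow.

**Many actions.** Taking $d=2$, $D=\lfloor n/8\rfloor$ and $m=\lfloor2^{n/20}\rfloor$ gives the following.

**Corollary 2.** *Some polytopic RMDPs with $n$ states and exponentially many actions need $2^{\Omega(n)}$ states in every exact monotone reduction.*

**Explicit instances.** Fix $0<c<1$. Take $D=\lceil\log(nm)/c\rceil$, $d=2D$ and the tags of Lemma 3(b). If $n>4D^2$, the RMDP and all its vertices can be listed in time polynomial in $nm$. It needs at least $(1-c)2^{-c}(n-4D^2)(m-1)$ states.

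**Remark 1** (Discounting). Both theorems hold for RMDPs with a fixed discount factor $\gamma\in(0,1)$: if pair $i$ pays $\gamma r_i$, the value again has the sign of $F$. The game may be discounted too. Restarting at $w_0$ with probability $1-\gamma$ turns a $\gamma$-discounted game into a long-run average game whose value has the same sign. This adds no state and increases the treewidth by at most one, so only the bound of Theorem 3 drops, by one.

## 4 Smaller Games under Weaker Requirements

We now show that none of the three assumptions can be removed.

**Proposition 1.** *Every polytopic RMDP has (a) a value-preserving reduction with two states, not necessarily monotone, and (b) a value-preserving monotone reduction of treewidth one, not necessarily local.*

*Proof.* Let $f_\sigma(r)$ be the worst-case payoff of agent policy $\sigma$. It is a minimum of finitely many linear forms with nonnegative coefficients, and $\mathrm{Val}=\max_\sigma f_\sigma$.

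For (a) we use the standard decomposition into a concave and a convex function (cf. Goodfellow et al., 2013):
$$\mathrm{Val}=\sum_\sigma f_\sigma+\max_\sigma\Big(-\sum_{\sigma'\ne\sigma}f_{\sigma'}\Big).$$
The first term is a finite minimum of linear forms and the second is a finite maximum. Let one Min state and one Max state alternate, with twice these forms as rewards.

For (b), Max initially chooses $\sigma$ and moves to an absorbing Min state whose actions pay the forms of $f_\sigma$. The graph is a star. ∎

For the next result, let $E$ be the set of pairs $(s,u)$ such that $u$ can follow $s$ in the RMDP.

**Theorem 4** (Approximation, proof in Appendix D). *For every $\varepsilon>0$, every polytopic RMDP with $n$ states and treewidth $t$ has an $\varepsilon$-accurate monotone local reduction with $n+|E|\le n+n^2$ states and treewidth at most $\max(t,2)+1$. For rewards in $[-1,1]$, optimal Max policies give $2\varepsilon$-optimal agent policies.*

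**Outline.** Together with an action, Max guesses the values of the successors relative to the current state. Overestimates are punished by an exponential penalty. An exponential factors into a part that depends on the guess and a part that depends on the true value. Max supplies the first part through transition probabilities. One Min state per edge supplies the second part for all actions at once. The number of guesses is exponential in the out-degree, so this is not an efficient reduction.

**Concluding remarks.** Among exact monotone reductions, one environment state per state-action pair is asymptotically optimal in the range of Corollary 1. Among local ones, so is the known treewidth bound. Three questions remain open. For constant $m$, the gap between $n(m-1)$ and $n(m+1)$ is a constant factor. Our hard polytopes are not interval or $L^1$ sets, for which smaller games may exist. Finally, we do not know whether the quadratic term in Theorem 4 is needed.

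# Appendix

## A Proofs of Lemmas 1–3

**Proof of Lemma 1.** Shrink the flat set to a relatively open ball $U$. We treat upper patches. Lower patches are obtained in the same way, without $\eta$.

For a Min policy $\tau$, let $Q_\tau$ be the set of tuples $(y,g,h,\eta)$ with $y\in U$ and $\eta>0$ such that:

- $(\tau,g,h)$ is an upper certificate at $y$;
- every Max policy has negative payoff against $\tau$ once all $r_i$ are lowered by $\eta$.

The payoff of a policy pair is affine in the rewards, so $Q_\tau$ is convex.

For $y\in U$ and small $\eta>0$, the lowered point lies in $[-1,1]^{I\cup X}$ and has $F=-\eta$. By exactness the game value there is negative. Since there are finitely many policies, a single $\tau$ witnesses this along a sequence $\eta\to0$. By continuity $\tau$ keeps the payoff at most $0$ at $y$, and Theorem 1 provides $g$ and $h$.

Hence the projections of the finitely many sets $Q_\tau$ cover $U$. One of them is not contained in a proper affine subspace of the hull of $U$, so it contains the vertices of a full-dimensional simplex. Lift these vertices to $Q_\tau$ and interpolate affinely. By convexity, the interior of the simplex is an upper patch. ∎

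**Proof of Lemma 2.** Let $\mu$ be the Cesàro limit distribution of $P$ from $w_0$. It is stationary and has support $\mathcal R$. Write $(g^-,h^-)$ and $(g^+,h^+)$ for the lower and upper certificates. Their inequalities and monotonicity give
$$0\le g^-(w_0)\le\mu\cdot g^-\le\mu\cdot\ell(z)\le\mu\cdot\ell(y)\le\mu\cdot g^+\le g^+(w_0)\le0.$$
So equality holds throughout. In particular $\ell(z)=\ell(y)$ on $\mathcal R$, which gives item 1 because coefficients are nonnegative.

Lowering the $r_i$ changes $\mu\cdot\ell(y)$ from zero to a negative number. This gives item 2.

The equalities also force (1) on $\mathcal R$ for both certificates. The vector $Pg^\pm-g^\pm$ has one sign and has $\mu$-mean zero, so it vanishes on $\mathcal R$. Hence $g^\pm$ is constant on each class. On an irreducible class, (1) with constant $g$ determines $g$, and determines $h$ up to an additive constant, linearly in the rewards. This gives item 3. ∎

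**Proof of Lemma 3.** (a) A violation consists of $v$ points, a set $J\subseteq I$ with $|J|(d-1)>vd$, and a pair of points for each $i\in J$. Each such $p_i$ equals the difference of its two points divided by the coordinate sum of that difference.

Fix $v$, $J$ and the indices of the pairs. Then $(p_i)_{i\in J}$ lies in the image of a rational map of $vd$ variables. This image is semialgebraic and has dimension less than $|J|(d-1)$, so it is nowhere dense in the product of simplices. Since $v<q$, there are finitely many choices. Hence some rational tuple of distinct tags avoids all violations.

(b) We may assume $v\le q$. For each realized tag, choose one pair of points that realizes it. This gives a simple graph on $v$ vertices. Any $d$ or fewer tags are linearly independent, by the Vandermonde determinant. Differences sum to zero along a cycle, so the girth is at least $d+1$.

Let $\bar d$ be the average degree. If $\bar d<2$, there are fewer than $v$ edges. Otherwise the bound of Alon, Hoory and Linial [2002] for graphs of girth at least $d+1$ gives
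$$v\ge1+\bar d\sum_{j<d/2}(\bar d-1)^j\ge(\bar d-1)^{d/2}.$$
The number of edges is then $\bar dv/2\le v^{1+2/d}\le q^{2/d}v$. ∎

## B Proof of Theorem 2

Let the reduction have $k$ states. Here $N=n-2Dd$. We may assume $k\le q\le nm$, since otherwise the claim holds.

**Step 1: Upper patches.** For a pattern $\beta$ and $\xi=(\xi_1,\dots,\xi_D)\in(-\frac12,\frac12)^{Dd}$, define $y^\beta(\xi)$ by
$$x_{l,\beta_l}=\xi_l,\qquad x_{l,1-\beta_l}=(1,\dots,1),\qquad r_i=-\frac1D\sum_lp_i\cdot\xi_l\quad\text{for all }i\in I.$$
Then $F(y^\beta(\xi))=0$. Apply Lemma 1 to the patterns one after another, shrinking the range of $\xi$ each time. We obtain a nonempty open set $O$ such that every $y^\beta(O)$ is an upper patch. Call its policy $\tau_\beta$.

**Step 2: Lower patches.** Write $x^\beta=(x_{l,\beta_l})_l$. For $i\in I$, let $L_i$ be the affine space given by
$$p_i\cdot x_{l,0}=p_i\cdot x_{l,1}\ \text{ for all }l,\qquad r_i=-\frac1D\sum_lp_i\cdot x_{l,0},\qquad r_j=-1\ \text{ for }j\ne i.$$
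Consider the points of $L_i$ with $x^\beta\in O$ for all $\beta$. This set is relatively open. It is nonempty, since we can take $x_{l,0}=x_{l,1}=\xi_l$ with $\xi\in O$. On it, the term of $i$ in $F$ is zero and all other terms are negative. By Lemma 1 it contains a lower patch $C_i$, relatively open in $L_i$, with a policy $\sigma_i$.

For $z=(r,x)\in C_i$ and any $\beta$, we have $z\le y^\beta(x^\beta)$. Equality holds precisely in $r_i$ and in the groups $(l,\beta_l)$. By Lemma 2, the reachable recurrent states of $(\sigma_i,\tau_\beta)$ read only these variables, and one of them reads $r_i$. Fix such a state $w(i,\beta)$, and let $R(i,\beta)$ be its class.

**Step 3: A block that most readers do not determine.** Call $l$ *free* for $(i,\beta)$ if $w(i,\beta')=w(i,\beta)$ for some $\beta'$ with $\beta'_l\ne\beta_l$.

Fix $i$. The map $\beta\mapsto w(i,\beta)$ has at most $k$ fibres. A fibre $J$ on which $c$ coordinates are constant has $|J|\le2^{D-c}$. For uniform $\beta$, the expected number of blocks that are not free is therefore at most
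$$\sum_J\frac{|J|}{2^D}\log\frac{2^D}{|J|}\le\log k.$$
By averaging, there are $\beta$ and $l$ such that $l$ is free for $(i,\beta)$ for all $i$ in a set $I'$ with
$$|I'|\ge q\Big(1-\frac{\log k}D\Big).\tag{2}$$

Fix this $\beta$ and $l$, and put $w_i=w(i,\beta)$ and $R_i=R(i,\beta)$. The upper certificate $(g,h)$ at $y^\beta(\xi)$ is affine in $\xi$. Let $\nabla g(w),\nabla h(w)\in\mathbb R^d$ be its gradients with respect to $\xi_l$. They do not depend on $i$.

The affine map $z\mapsto x^\beta$ sends $L_i$ onto $\mathbb R^{Dd}$, so the image of $C_i$ is open. The identities of Lemma 2(3) on $R_i$ thus hold on an open set of $\xi$ and can be differentiated. In particular, $\nabla g$ is constant on $R_i$.

**Step 4: The gradients are parallel to the tags.** Let $i\in I'$ and suppose $w_i$ belongs to Max. Let $\beta'$ witness that $l$ is free. The action $\sigma_i(w_i)$ is played in both $R(i,\beta)$ and $R(i,\beta')$. Hence it reads no leaf of block $l$, and each of its successors $w'$ lies in both classes.

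Take $z\in C_i$ and a small vector $e$ orthogonal to $p_i$. Add $e$ to $x_{l,\beta_l}$ to obtain $\tilde z\in C_i$. This does not change $x^{\beta'}$, so $z$ and $\tilde z$ lie below the same point $y^{\beta'}(x^{\beta'})$. By Lemma 2(3), the lower certificates at $z$ and $\tilde z$ have the same values of $g(w_i)$ and $h(w')-h(w_i)$.

Now apply Lemma 2(3) with pattern $\beta$. These values are also those of the upper certificate at two parameters $\xi$ that differ by $e$ in block $l$. Hence $\nabla g(w_i)$ and $\nabla h(w')-\nabla h(w_i)$ are orthogonal to every such $e$. So both are multiples of $p_i$.

Let $c_i>0$ be the coefficient of $r_i$ in the reward of $\sigma_i(w_i)$. Differentiating (1) at $w_i$ gives
$$\nabla g(w_i)=-\frac{c_i}Dp_i+\sum_{w'}P(w_i,w')\big(\nabla h(w')-\nabla h(w_i)\big).$$
Therefore at least one of these multiples of $p_i$ is nonzero.

**Step 5: Counting.** Split $I'$ into three parts:

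- $I_1$, where $w_i$ belongs to Min;
- $I_2$, where $w_i$ belongs to Max and $\nabla g(w_i)\ne0$;
- $I_3$, the rest.

Let $W_3=\bigcup_{i\in I_3}R_i$.

If $i\in I_1$, the action $\tau_\beta(w_i)$ reads $r_i$. By Step 2, $w_i$ then lies in no $R_j$ with $j\ne i$. If $i\in I_2$, then $\nabla g(w_i)$ is a nonzero multiple of $p_i$. Distinct tags are not parallel, and $\nabla g=0$ on $W_3$. It follows that the states $w_i$ with $i\in I_1\cup I_2$ are distinct and lie outside $W_3$.

If $i\in I_3$, then by Step 4 the tag $p_i$ is parallel to a nonzero difference of two points of $\nabla h(W_3)$. Sparsity gives $|I_3|\le\kappa|W_3|$. Altogether,
$$|I'|\le(k-|W_3|)+\kappa|W_3|\le\kappa k.$$
Combining this with (2), $k\le nm$ and $q\ge(n-2Dd)(m-1)$ proves the theorem. ∎

## C Proof of Theorem 3

Here $q=t(m-1)+1$, and we must show that the treewidth is at least $q-t$. Let $\rho$ be the locality map. For $i\in I$ with decision state $s$, put $w_i=\rho(s)$.

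**Step 1: Patches.** The parameter $\xi$ consists of a number $\theta_i$ for each $i\in I$ and a number $\xi_u$ for each shared leaf $u$, all in $(-\frac14,\frac14)$. A *selection* $\beta$ picks a leaf $\beta_i\in X_i$ for each $i$. We define two kinds of reward vectors, both with $x_u=\xi_u$ on shared leaves.

- In $y^\beta(\xi)$, for every $i$ we put $r_i=-\theta_i/2$ and $x_{(i,\beta_i)}=\theta_i-\xi_{\beta_i}$. All other private leaves pay $1$.
- In $z^i(\xi)$, we put $r_i=-\theta_i/2$ and $x_{(i,u)}=\theta_i-\xi_u$ for every $u\in X_i$. All other $r_j$ and all other private leaves pay $-1$.

Both have $F=0$. By repeated use of Lemma 1, there is a nonempty open set $O$ such that each $y^\beta(O)$ is an upper patch with a policy $\tau_\beta$, and each $z^i(O)$ is a lower patch with a policy $\sigma_i$.

We have $z^i(\xi)\le y^\beta(\xi)$. This remains true if, on the right only, we slightly raise all $\xi_u$ with $u\ne\beta_i$. The two sides then agree only in $r_i$, $x_{\beta_i}$ and $x_{(i,\beta_i)}$. By Lemma 2, the reachable recurrent states of $(\sigma_i,\tau_\beta)$ read only these three variables, and one of them reads $r_i$. By locality, that state is $w_i$. Let $R(i,\beta)$ be its class. Lemma 2(3) gives:

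$(\ast)$ For $w\in R(i,\beta)$, the numbers $g(w)$ and $h(w)-h(w_i)$ are the same in the certificates at $z^i(\xi)$ and $y^\beta(\xi)$. They are affine functions of $\theta_i$ and $\xi_{\beta_i}$ alone.

**Step 2: A state that follows $\theta_i$.** Since $m\ge3$, some $j\ne i$ has the same decision state as $i$, so $w_j=w_i$. If this state belonged to Min, the action $\tau_\beta(w_i)$ would read $r_j$ inside $R(i,\beta)$, contrary to Step 1. So $w_i$ belongs to Max.

The action $\sigma_i(w_i)$ and the lower certificate do not depend on $\beta$. Varying $\beta_i$ shows that this action reads only $r_i$. It also shows that $g(w_i)$, and $h(w')-h(w_i)$ for every successor $w'$ of the action, depend only on $\theta_i$.

By the same argument for $j$, the value $g(w_i)=g(w_j)$ of an upper certificate depends only on $\theta_j$. So it is constant in $\xi$. The reward of $\sigma_i(w_i)$ is not constant. By (1), some successor $w_i'$ is therefore such that $h(w_i')-h(w_i)$ is a nonconstant function of $\theta_i$. We fix $w_i'$ using the lower certificate, so that it does not depend on $\beta$.

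**Step 3: Small separators.** Let $Z\subseteq W$ with $|Z|\le q-t$. Put $Z'=Z\cup\{\rho(s_1),\dots,\rho(s_t)\}$, so that $|Z'|\le q$. Let $K_i(Z)$ be the component of $w_i'$ in the graph with $Z'$ deleted, or the empty set if $w_i'\in Z'$.

Call $i$ *good for $Z$* if, for every $j\ne i$, at least two of the three leaves $u$ shared by $i$ and $j$ have $\rho(u)\in K_i(Z)$. We claim that some $i$ is good.

Suppose not. Then each $i$ has two leaves $u$, shared with the same $j$, such that $\rho(u)\notin K_i(Z)$. Only $i$ and $j$ can select these leaves. Hence there is a selection $\beta$ with distinct leaves $\beta_i$ and with $\rho(\beta_i)\notin K_i(Z)$ for all $i$. Let $h$ come from the upper certificate of $\beta$.

Fix $i$. Let $\varphi(w)$ be the derivative of $h(w)-h(w_i)$ in the direction that raises $\theta_i$ and $\xi_{\beta_i}$ equally. This direction keeps $x_{(i,\beta_i)}$ fixed. On $R(i,\beta)$, rewards therefore change only at $w_i$ and $\rho(\beta_i)$, and $g$ does not change. By (1),
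$$\varphi=P\varphi\quad\text{on }R(i,\beta)\cap K_i(Z).$$

Start the chain at $w_i'$ and stop it on its first visit to $Z'$, possibly at time zero. It stops almost surely, because $w_i\in Z'$ lies in the same recurrent class. Until then it stays in $K_i(Z)$. So $\varphi(w_i')$ is the expected value of $\varphi$ at the stopping state.

Since $\varphi(w_i')\ne0$, some $w_i''\in Z'\cap R(i,\beta)$ has $\varphi(w_i'')\ne0$. By $(\ast)$, the difference $h(w_i'')-h(w_i)$ is a nonconstant affine function of $\theta_i$ and $\xi_{\beta_i}$ alone.

These pairs of variables are disjoint for different $i$. Hence the linear parts of the $q$ differences are linearly independent. But differences of $h$ between states of $Z'$ span a space of dimension at most $|Z'|-1<q$. This contradiction proves the claim.

**Step 4: Conclusion.** If $i$ and $j$ are both good, then $K_i(Z)$ and $K_j(Z)$ contain a common state $\rho(u)$, so they are equal. Call this set $K(Z)$. It is nonempty, connected and disjoint from $Z$. If $Z_1\subseteq Z_2$, an index that is good for $Z_2$ is good for $Z_1$. Therefore $K(Z_2)\subseteq K(Z_1)$.

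Suppose that a tree decomposition has all bags of size at most $q-t$. For a node with bag $Z$, the bags that meet $K(Z)$ lie in a single branch at that node. Let the node point to its neighbour in that branch. Since the tree is finite, two adjacent nodes point at each other.

Let their bags be $Z_1$ and $Z_2$. Then $Z_1\cap Z_2$ separates $K(Z_1)$ from $K(Z_2)$. Yet both lie in the connected set $K(Z_1\cap Z_2)$, which avoids $Z_1\cap Z_2$. This is a contradiction, so the treewidth is at least $q-t=t(m-2)+1$. ∎

## D Proof of Theorem 4

Assume $\varepsilon\le1$. Let $B_s=\{u:(s,u)\in E\}$ and $f_{s,a}(v)=\min_{p\in\mathcal P_{s,a}}p\cdot v$.

**Step 1: Parameters.** For a pair of policies, $\lambda$ times the $(1-\lambda)$-discounted payoff tends to the long-run average as $\lambda\to0$. Both are linear in $r$, and there are finitely many policy pairs that use vertices. Fix $\lambda\in(0,1)$ such that the difference is at most $\varepsilon/2$ for all these pairs and all $r\in[-1,1]^{S\times A}$. Put
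$$\gamma=1-\lambda,\qquad K=\lceil2(n+1)/\varepsilon\rceil,\qquad L=\lceil2K/\lambda\rceil,\qquad\eta=\frac{2^{-L}}{nK},\qquad\Lambda=\{-L,\dots,L\}.$$

**Step 2: The penalty.** Let $\psi$ interpolate $-2^{-v}$ linearly between consecutive integers. It is concave. On $[-L,L]$ it is the minimum of the chords
$$\psi_j(v)=-2^{-j}+2^{-j-1}(v-j),\qquad j\in\Lambda.$$
For integer $c$ we have $2^c\psi(v)=\psi(v-c)$. Also $1+\psi(v)\le\min(v,1)$ for all $v$, and $1+\psi(v)\ge0$ for $v\ge0$.

For $v\in[-L,L]^{B_s}$, it follows that
$$f_{s,a}(v)-1\;\le\;\max_{c\in\Lambda^{B_s}}\Big[f_{s,a}(c)+\sum_{u\in B_s}\big(1+2^{c_u}\psi(v_u)\big)\Big]\;\le\;f_{s,a}(v)+n.\tag{3}$$
For the lower bound, take $c=\lfloor v\rfloor$. For the upper bound, the sum is at most $\min_u(v_u-c_u)+n$, and $f_{s,a}(c)+\min_u(v_u-c_u)\le f_{s,a}(v)$.

**Step 3: The game.** Max owns $S$, Min owns $E$, and the initial state is $s_0$.

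- At $s$, Max picks $a\in A$ and $c\in\Lambda^{B_s}$. The reward is $r(s,a)+\gamma(f_{s,a}(c)+|B_s|)/K$. The game moves to each $(s,u)$ with probability $\gamma\eta2^{c_u}$, moves to $s_0$ with probability $\lambda\eta^2$, and otherwise stays at $s$.
- At $(s,u)$, Min picks $j\in\Lambda$. The reward is $\psi_j(0)/(\eta K)$. The game moves to $u$ with probability $\eta2^{-j-1}$, and otherwise to $s$.

These are valid distributions, since $n\eta2^L=1/K$ and $K\ge4$. The reduction is monotone and local. To decompose its graph, start from a tree decomposition of the RMDP. For each $(s,u)\in E$, attach a bag $\{s,u,(s,u)\}$ to a bag containing $s$ and $u$. Then add $s_0$ to every bag. The width is at most $\max(t,2)+1$.

**Step 4: Accuracy.** Let $V$ be the discounted value vector of the RMDP. It satisfies
$$V_s=\max_a\big(r(s,a)+\gamma f_{s,a}(V)\big),\qquad|V_s|\le1/\lambda.$$
Put $g=\lambda V_{s_0}\in[-1,1]$. By Step 1, $|g-\mathrm{Val}(\mathcal M,r)|\le\varepsilon/2$.

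Let $v^s_u=K(V_u-V_s)\in[-L,L]$, and define
$$h(s)=\frac{V_s}{\eta^2},\qquad h(s,u)=h(s)+\frac{\psi(v^s_u)}{\eta K}-g.$$
Call $\ell(w,b)+\delta(w,b)\cdot h-h(w)$ the *residual* of action $b$ at $w$.

At $(s,u)$, action $j$ has residual $g+(\psi_j(v^s_u)-\psi(v^s_u))/(\eta K)$. Its minimum over $j$ is $g$.

At $s$, action $(a,c)$ has residual
$$r(s,a)+\frac\gamma K\Big[f_{s,a}(c)+\sum_u\big(1+2^{c_u}\psi(v^s_u)\big)\Big]+\lambda(V_{s_0}-V_s)-g\gamma\eta\sum_u2^{c_u}.$$
The last term has absolute value at most $1/K$. By (3), the maximum over $c$ is within $(n+1)/K\le\varepsilon/2$ of
$$g+r(s,a)+\gamma f_{s,a}(V)-V_s.$$
The maximum of this expression over $a$ is $g$.

So at every state, the best residual for its owner is within $\varepsilon/2$ of $g$. Rewards and residuals have the same mean under any stationary distribution. By playing best residuals, Max therefore secures at least $g-\varepsilon/2$, and Min concedes at most $g+\varepsilon/2$. Hence the reduction is $\varepsilon$-accurate.

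Finally, suppose that an optimal Max policy uses RMDP action $a(s)$ at each $s$. Restrict the RMDP and the game to these actions, keeping the sets $B_s$ and all parameters. The value of the game does not change, and the estimate above still applies. So the agent policy $a(\cdot)$ guarantees at least $\mathrm{Val}(\mathcal G,r)-\varepsilon\ge\mathrm{Val}(\mathcal M,r)-2\varepsilon$. ∎
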